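# Sharp Limits of Metafusers For Uncorrelated Unbiased Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao's metafusers combine a linear fuser with a projective fuser, which switches between its inputs according to the true feature. We determine how far this construction can be improved by using $p$ projective and $q$ linear fusers in a network of any depth. The cost is quadratic, and the $N$ scalar sensors are unbiased and uncorrelated given the feature. The benchmark weights the sensors by their inverse variances at every value of the feature. We show that the worst-case ratio of the best network's error to the benchmark's error is
$$\frac{1+o(1)}{1-(p/q)^{2p/N}}$$
as $q/p\to\infty$, uniformly in $N$ and $p$. For all $p,q\ge1$, the ratio is of order $1+N/[p\ln(2+q/p)]$. The lower bound holds for conditionally independent Gaussian sensors, and it is matched by networks of five layers.

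## 1 Introduction

Consider sensors $S_1,\dots,S_N$ that respond to a random feature $X\in\mathbb R$ with outputs $Y^{(1)},\dots,Y^{(N)}\in\mathbb R$. Under the quadratic cost, a sensor or fuser with output $f$ has *error regression* and *expected error*
$$\mathcal E(x,f)=E[(f-X)^2\mid X=x],\qquad I(f)=E\,\mathcal E(X,f).$$
We call the system *uncorrelated* if, given $X$, the errors $Y^{(i)}-X$ have mean zero, have positive variances and are uncorrelated, and if every $I(S_i)$ is finite. The *precision* of $S_i$ is $a_i(x)=1/\mathcal E(x,S_i)$, and we write $A=\sum_i a_i$.

Rao [8] studied two ways of fusing the outputs. A *linear fuser* adds them with constant coefficients. A *projective fuser* copies one of them, chosen as a function of $X$. The best projective fuser $f_{LE}$ follows the lower envelope of the error regressions. Rao showed that neither kind dominates the other, and he fed each into the other to obtain *metafusers* that are no worse than either.

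For an uncorrelated system, the best unbiased combination with feature-dependent weights is the *inverse-variance fuser*
$$f_{IV}=\sum_i \frac{a_i(X)}{A(X)}\,Y^{(i)},\qquad I(f_{IV})=E[1/A(X)].$$
In this paper we find how close repeated linear and projective fusion can come to $f_{IV}$. As in [8], the distributions are known and projective fusers have access to $X$. Theorem 2.1 has the following consequences for the worst uncorrelated system.

- Rao's two metafusers lose a factor of order $N$, as does $f_{LE}$ alone. Alternating the two operations $k$ times still loses at least a constant multiple of $N/k$.
- With one projective fuser, the number of linear fusers needed to come within a factor of two of $f_{IV}$ is $2^{N/2+o(N)}$.
- With $N^2$ linear fusers, the number of projective fusers needed for the same purpose is $(1+o(1))N/(2\log_2N)$.

Earlier results on metafusers and the isolation property [8, 9] guarantee that fusion does no harm. Constant and feature-dependent weights are used in stacking [3, 11], and particular selection and weighting rules are compared in diversity reception [4]. We know of no earlier bound for general networks of linear and projective fusers.

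Our formula has the form of the Gaussian distortion-rate function [1]. That function also governs quantized beamforming [10] and sparse regression codes [13], and we borrow the random coding method from rate-distortion theory. Those problems are invariant under rotations, whereas ours is not: a small weight on one poor sensor can ruin a fuser. An identity of Boole [2] takes the place of the symmetry. Also, counting the settings of the switches would suggest $p\ln(N+q)$ in place of $p\ln(q/p)$, so the lower bound needs a further argument.

Section 2 defines metafusers and states the result. The lower bound is proved in Section 3, and the matching construction is given in Section 4.

## 2 Metafusers

**Definition 2.1** A *$(p,q)$-metafuser* is an acyclic network with the sensors as sources, at most $p$ projective nodes, at most $q$ linear nodes, and one designated output. A linear node forms a fixed real linear combination of its inputs. A projective node copies one of its inputs, chosen by an arbitrary measurable function of $X$. Depth, fan-in and fan-out are unrestricted. Let
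$$\rho(N,p,q)=\sup\ \inf_f\ \frac{I(f)}{I(f_{IV})},$$
where the supremum is over uncorrelated systems of $N$ sensors and the infimum is over $(p,q)$-metafusers. $\square$

Thus the network may be designed for the system at hand. Its output has the form $\sum_iw_i(X)Y^{(i)}$, where $w(x)$ takes finitely many values, and
$$\mathcal E(x,f)=x^2\Big(1-\sum_iw_i\Big)^2+\sum_i\frac{w_i^2}{a_i}.\tag{1}$$

**Example 2.1:** Both metafusers of [8] have $p=q=1$. Since $\max_ia_i\ge A/N$, we already have $I(f_{LE})\le N\,I(f_{IV})$. $\square$

**Example 2.2:** Suppose that $n$ unbiased, uncorrelated outputs have precisions $a_1,\dots,a_n$ with total $A$. For every integer $K\ge1$ there are integers $k_j\ge0$ with sum $K$ such that
$$\sum_j\frac{(k_j/K)^2}{a_j}\le\Big(1+\frac{n-1}{K}\Big)\frac1A.\tag{2}$$
Indeed, the right side is the mean of the left side when $(k_j)$ is multinomial with probabilities $a_j/A$. This is Maurey's sampling argument [7]. By averaging $p$ projective nodes, of which $k_j$ copy $S_j$, we obtain $\rho(N,p,1)\le1+(N-1)/p$. $\square$

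**Example 2.3:** Some restriction on correlations is needed. Let $X$ be uniform on $[1,2]$, let $\xi$ be an independent standard normal variable, and put $Y^{(1)}=X+X\xi$ and $Y^{(2)}=X-\xi$. The weights $(1,X)/(1+X)$ give zero error. A fixed weight vector gives zero error at no more than one $x$, so every metafuser has positive expected error. $\square$

**Theorem 2.1** *As $q/p\to\infty$, uniformly in $N\ge1$ and $p\ge1$,*
$$\rho(N,p,q)=\frac{1+o(1)}{1-(p/q)^{2p/N}}.$$
*For all $N,p,q\ge1$, the value $\rho(N,p,q)$ lies between two absolute positive constant multiples of $1+N/[p\ln(2+q/p)]$.*

**Proof:** Throughout the paper, let $\psi(t)=1-e^{-t}$. By concavity, $\psi(ct)\le c\psi(t)$ for $c\ge1$, and the reverse inequality holds for $0\le c\le1$. The first claim therefore follows from Theorems 3.1 and 4.1 below, by letting $q/p\to\infty$ and then $\epsilon\to0$.

For the second claim, note that $\max(1,1/t)\le1/\psi(t)\le1+1/t$. The lower bound is Theorem 3.1 with $\epsilon=1/4$. The upper bound follows from Theorem 4.1 when $q/p$ exceeds a suitable constant, and from Example 2.2 otherwise. $\square$

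Both proofs use the *gain*
$$G_a(w)=\sum_i\big(2w_i-w_i^2/a_i\big).$$
Its $i$th term is at most $a_i$, and for $w\ne0$,
$$\max_{t\in\mathbb R}G_a(tw)=\frac{(\sum_iw_i)^2}{\sum_iw_i^2/a_i}.\tag{3}$$
When the weights sum to one, the right side is the precision of the fused output.

## 3 Comparison With the Inverse-Variance Fuser

We construct a system on which every small metafuser performs poorly. We treat a single linear fuser first, then a subspace of them, and finally a network.

### 3.1 Linear Fusers

For $\lambda\ge1/2$, we always write $\kappa=\lambda-1/2$.

**Lemma 3.1** *If $Z$ is standard normal, then for every $w\ge0$,*
$$E\exp\{\lambda(2w-w^2/Z^2)-\kappa Z^2\}=(2\lambda)^{-1/2}.$$

**Proof:** The left side equals $(2\pi)^{-1/2}\int e^{-\lambda(z-w/z)^2}dz$. For $w>0$, the two solutions of $z-w/z=y$ increase with $y$ and add up to $y$. Hence $z\mapsto z-w/z$ preserves Lebesgue measure, as Boole [2] observed, and the integral is $\sqrt{\pi/\lambda}$. $\square$

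Thus precisions distributed as $Z^2$ favor no weight over another. This reflects the stability of the Lévy law of $1/Z^2$; see [6] for related identities. We modify these precisions in two ways. We cap them, so that selecting an individual sensor gains little, and we make a small fraction of the sensors very poor.

Fix $0<\epsilon<1/2$, and choose the following constants in order. They depend only on $\epsilon$.

- $T\ge1$ satisfies $E\min(Z^2,T)\ge1-\epsilon$.
- $L=2\ln(2/\epsilon)$.
- $\gamma>0$ satisfies $\theta:=\epsilon/2+(1-\epsilon)e^{\gamma/\epsilon}<1$.
- $M$ is a positive multiple of $\gamma$ such that $2t-t^2/T\le-L$ for all $t\ge M$.

Given $N$, put $\tau=2^{-N}/N$, and choose $0<\zeta<1$ such that $2t-t^2/\zeta\le-L$ for all $t\ge\tau$.

Let $Z_1,\dots,Z_N$ be standard normal and let $D_1,\dots,D_N$ be Bernoulli with mean $\epsilon$, all independent. Call $i$ *poor* if $D_i=1$ or $Z_i^2<\zeta$. Put $c_i=\zeta$ if $i$ is poor, and $c_i=\min(Z_i^2,T)$ otherwise. Then
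$$\bar c:=\sum_ic_i\le NT,\qquad E\bar c\ge(1-\epsilon)^2N.$$
The precisions of our sensors will be proportional to the $c_i$.

### 3.2 Subspaces of Linear Fusers

Define the truncated gain
$$H(v)=\sum_i\max\{2v_i-v_i^2/c_i,\,-L\}.$$
If $w$ and $v$ differ in at most $p$ coordinates, then
$$G_c(w)\le H(v)+p(T+L).\tag{4}$$
The next lemma shows that optimizing over a subspace costs only a constant per dimension, however large $N$ is.

**Lemma 3.2** *There is $J\ge1$, depending only on $\epsilon$, with the following property. For every $k\ge1$, every subspace $V\subseteq\mathbb R^N$ of dimension at most $k$, and every $\lambda\in[1/2,1/(2\epsilon)]$,*
$$E\exp\Big\{\lambda\sup_{v\in V}H(v)-\kappa\sum_iZ_i^2\Big\}\le J^k(2\lambda)^{-N/2}.$$

**Proof:** Write the members of $V$ as $v_i=\langle r_i,y\rangle$, with fixed $r_i\in\mathbb R^k$ and variable $y\in\mathbb R^k$.

*Step 1: approximate supports.* Given $v$, we label indices as small or large, using the pivoting rule of [5]. Among the unlabeled indices, take the $i$ for which $r_i$ is farthest from the span of the vectors already labeled small. Break ties by index. Stop if there is no unlabeled index or if this distance is zero. Otherwise label $i$ *small* if $|v_i|\le\tau$ and *large* if not, and repeat. Let $S(v)$ be the set of large indices.

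A run is determined by its sequence of labels, and no such sequence is a proper prefix of another. The vectors labeled small are linearly independent, so there are at most $k$ of them. Pad each sequence with small labels until it has exactly $k$. This shows that at most $\binom{u+k}{k}$ sets $S(v)$ have size $u$.

We claim that $|v_i|\le1/N$ for $i\notin S(v)$. Let $i_1,\dots,i_h$ be the small indices in order. Let $e_1,\dots,e_h$ be the Gram–Schmidt orthonormalization of their vectors, and put $d_j=\langle r_{i_j},e_j\rangle$. The pivoting rule gives $|\langle r_i,e_j\rangle|\le d_j$ for every $i$ that is labeled after $i_j$ or never labeled. With $y_j=d_j|\langle y,e_j\rangle|$, the inequality $|v_{i_j}|\le\tau$ therefore implies
$$y_j\le\tau+\sum_{m<j}y_m.$$
Hence $\sum_jy_j\le2^h\tau\le1/N$. If $i$ is never labeled, then $r_i$ lies in the span of the $e_j$, so $|v_i|\le\sum_jy_j$. This proves the claim. In particular, the indices outside $S(v)$ contribute at most $2$ to $H(v)$.

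*Step 2: rounding.* For $i\in S(v)$, let $t_i$ be $\min(|v_i|,M)$ rounded down to a multiple of $\gamma$. For a fixed set $S(v)$ of size $u$, the vector $t$ is determined by the membership of $y$ in the $2uM/\gamma$ halfspaces $\pm\langle r_i,y\rangle\ge j\gamma$, where $1\le j\le M/\gamma$. By the standard bound on the cells of a hyperplane arrangement, the number of possible vectors $t$ is at most
$$\sum_{j\le k}\binom{2uM/\gamma}{j}\le z^{-k}(1+z)^{2uM/\gamma}\qquad(0<z\le1).$$
Fix $z$ such that $\theta_1:=\theta(1+z)^{2M/\gamma}<1$.

*Step 3: summation.* Let $i\in S(v)$. If $i$ is poor or $|v_i|\ge M$, then the $i$th term of $H(v)$ equals $-L$. Otherwise $c_i\le Z_i^2$, and
$$2v_i-v_i^2/c_i\le2\gamma+2t_i-t_i^2/Z_i^2.$$
Consequently
$$e^{\lambda H(v)}\le e^{2\lambda}\prod_{i\in S(v)}\Big[\frac\epsilon2+\mathbf 1\{D_i=0\}\,e^{\gamma/\epsilon}\,e^{\lambda(2t_i-t_i^2/Z_i^2)}\Big].$$
The right side depends on $v$ only through the nonrandom pair $(S(v),t)$. By independence and Lemma 3.1, its product with $e^{-\kappa\sum Z_i^2}$ has mean $e^{2\lambda}\theta^u(2\lambda)^{-N/2}$. Summing over all pairs bounds the expectation in the lemma by
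$$e^{1/\epsilon}z^{-k}(2\lambda)^{-N/2}\sum_{u\ge0}\binom{u+k}{k}\theta_1^u=e^{1/\epsilon}z^{-k}(1-\theta_1)^{-k-1}(2\lambda)^{-N/2}.\qquad\square$$

### 3.3 Metafusers

**Lemma 3.3** *For every $(p,q)$-metafuser there are at most $[e(1+q/p)]^p$ subspaces, each of dimension at most $p+1$, such that every $w(x)$ differs in at most $p$ coordinates from a member of one of them.*

**Proof:** For each node $\nu$, let $d_\nu$ be the weight vector it would have if all projective nodes output zero. The true weight vector of a linear node is $d_\nu$ plus a linear combination of the weight vectors of earlier projective nodes.

Fix $x$. Let $\mathcal L$ be the set of linear nodes, and $F$ the set of sensors, that are directly copied by some projective node. Both sets have at most $p$ elements. By induction along the network, the weight vector of each projective node is the sum of a vector in $\operatorname{span}\{d_\nu:\nu\in\mathcal L\}$ and a vector supported on $F$. The same holds for the output once its own vector $d_\nu$ is added to the span. Finally, the number of possible sets $\mathcal L$ is at most $\binom{p+q}{p}\le[e(1+q/p)]^p$. $\square$

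**Theorem 3.1** *For every $0<\epsilon<1/2$ there is a constant $C_\epsilon\ge1$ with the following property. For each $N$ there is an uncorrelated system, with independent Gaussian errors given $X$, on which every $(p,q)$-metafuser with $p,q\ge1$ satisfies*
$$\frac{I(f)}{I(f_{IV})}\ge\frac{(1-\epsilon)^2}{1-[C_\epsilon(1+q/p)]^{-2p/N}}.$$

**Proof:** Let $X$ be uniform on $[1,2]$, and realize all the $Z_i$ and $D_i$ as measurable functions of $X$. With $\delta=\epsilon/(NT)$, put
$$Y^{(i)}=X+\delta\,\bar c\,c_i^{-1/2}\xi_i,$$
where the $\xi_i$ are standard normal, independent of each other and of $X$. Then $I(f_{IV})=\delta^2E\bar c$.

Let $H^*\ge0$ be the supremum of $H$ over the subspaces of Lemma 3.3, and put $W=H^*+p(T+L)$. Inequality (4) applies to every multiple of $w(X)$. Writing $s=\sum_iw_i$, we obtain $\sum_iw_i^2/c_i\ge s^2/W$ from (3). Since $X\ge1$ and $\delta\bar c\le1$, equation (1) gives
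$$\mathcal E(X,f)\ge(1-s)^2+\frac{\delta^2\bar c^2s^2}{W}\ge\frac{\delta^2\bar c^2}{\delta^2\bar c^2+W}\ge\frac{\delta^2\bar c^2}{1+W}.\tag{5}$$
By the Cauchy–Schwarz inequality,
$$\frac{I(f)}{I(f_{IV})}\ge\frac{E\bar c}{E(1+W)}\ge\frac{(1-\epsilon)^2N}{E(1+W)}.\tag{6}$$

Define $C_\epsilon$ by $\ln C_\epsilon=1+2\ln J+(T+L+1)/(2\epsilon)$, and put $B=p\ln[C_\epsilon(1+q/p)]$. Sum Lemma 3.2 over the subspaces and apply Jensen's inequality. For $1\le2\lambda\le1/\epsilon$, this gives
$$\lambda E(1+W)\le\kappa N+B-\frac N2\ln(2\lambda).$$
If $e^{2B/N}\le1/\epsilon$, take $2\lambda=e^{2B/N}$. Then $E(1+W)\le N\psi(2B/N)$, and (6) proves the theorem.

Otherwise $\psi(2B/N)>1-\epsilon$, so it suffices to show that the ratio is at least $1-\epsilon$. Since $G_c\le\bar c$, the first two inequalities of (5) also hold with $\bar c$ in place of $W$. As $\delta^2\bar c\le\epsilon$, they give $\mathcal E(X,f)\ge\delta^2\bar c/(1+\epsilon)$, which is enough. $\square$

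## 4 Metafusers Based on Random Weights

We now draw the linear fusers at random, from a law that does not depend on the sensors. A weight vector is *convex* if it is nonnegative and sums to one. Its precision is $\Pi_a(w)=1/\sum_i(w_i^2/a_i)$. We allow dummy sensors with $a_i=0$, for which $w_i^2/a_i$ is read as $0$ if $w_i=0$ and as $\infty$ otherwise.

**Lemma 4.1** *For $0<\eta<1/3$ there is $c_\eta>0$ with the following property. For each $n\ge68/\eta^2$ there is a random convex vector $w\in\mathbb R^n$ such that*
$$P\{\Pi_a(w)\ge\beta A\}\ge c_\eta(1-\beta-3\eta)^{n/2}$$
*for all $0<\beta<1-3\eta$ and all $a\in[0,\infty)^n$ with total $A>0$.*

**Proof:** By homogeneity, assume that $A=n$. Let $\nu_\lambda$ be the image, under $w=\sqrt{y/\lambda}$, of the measure on $[0,\infty)$ that has a unit atom at zero and density
$$\sum_{j\ge1}\frac{\kappa^jy^{j-1}}{j!\,(j-1)!}.$$
Termwise integration gives $\int e^{-\lambda w^2/\alpha}\,d\nu_\lambda=e^{\kappa\alpha}$ for $\alpha\ge0$. Hence
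$$dP_{\lambda,\alpha}=e^{-\lambda w^2/\alpha-\kappa\alpha}\,d\nu_\lambda$$
is a probability measure. By Lemma 3.1, its average over $\alpha=Z^2$ is
$$dQ_\lambda=(2\lambda)^{-1/2}e^{-2\lambda w}\,d\nu_\lambda,$$
which is therefore also a probability measure. The product $P_\lambda=\prod_iP_{\lambda,a_i}$ satisfies
$$\ln\frac{dP_\lambda}{dQ_\lambda^n}=\lambda G_a(w)-\kappa n+\frac n2\ln(2\lambda).\tag{7}$$

Under $P_\lambda$, the variable $\Gamma_i=\lambda w_i^2/a_i$ is a sum of a Poisson$(\kappa a_i)$ number of independent standard exponentials. It has mean $\kappa a_i$ and variance $2\kappa a_i$. Unless it vanishes identically,
$$\operatorname{Var}\sqrt{\Gamma_i}\le E\big(\sqrt{\Gamma_i}-\sqrt{\kappa a_i}\big)^2\le\frac{\operatorname{Var}\Gamma_i}{\kappa a_i}=2.$$
Since $G_a=\sum_i(2\sqrt{a_i\Gamma_i/\lambda}-\Gamma_i/\lambda)$, it follows that
$$\operatorname{Var}G_a\le16n/\lambda+4\kappa n/\lambda^2\le34n.$$

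The mean of $G_a$ under $P_\lambda$ is
$$\mu(\lambda)=2\lambda^{-1/2}\sum_i\sqrt{a_i}\,E\sqrt{\Gamma_i}-\kappa n/\lambda.$$
We use three properties of this function.

- It satisfies $\mu(1/2)=0$.
- The mean of (7) is a relative entropy, so it is nonnegative. Hence $\mu(\lambda)/n\ge1-(1+\ln(2\lambda))/(2\lambda)$, which tends to one.
- Raising $\lambda$ by $\Delta$ adds to $\Gamma_i$, in distribution, an independent nonnegative variable of mean $\Delta a_i$. This raises $E\sqrt{\Gamma_i}$ by at most $\sqrt{\Delta a_i}$. Hence $\mu(\lambda+\Delta)\le\mu(\lambda)+2\sqrt{2\Delta}\,n$.

Take a grid of step $\Delta=\eta^2/8$ starting at $1/2$. Some finite initial part $\Lambda$ of it, depending only on $\eta$, contains a $\lambda$ with
$$(\beta+\eta)n\le\mu(\lambda)\le(\beta+2\eta)n.$$
Put $\beta_1=\beta+3\eta$. By Chebyshev's inequality, the event $\beta n\le G_a\le\beta_1n$ has $P_\lambda$-probability at least $1/2$. On this event, with $y=2\lambda(1-\beta_1)$, the quantity (7) is at most
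$$\frac n2\big[1-y+\ln y-\ln(1-\beta_1)\big]\le-\frac n2\ln(1-\beta_1).$$
So the event has $Q_\lambda^n$-probability at least $\frac12(1-\beta_1)^{n/2}$.

Now draw $\lambda$ uniformly from $\Lambda$, draw a vector from $Q_\lambda^n$, and normalize it to sum to one. Replace the zero vector by any convex vector. By (3), the lemma holds with $c_\eta=1/(2|\Lambda|)$. $\square$

The next lemma gives a bound that is uniform in the number of sensors, provided that no sensor is too precise.

**Lemma 4.2** *Fix $0<\epsilon\le1/10$ and $D\ge1$, and let $b$ be sufficiently large in terms of them. For every $n\ge1$, with $\beta=\psi(2b/n)$, there is a random convex vector $w\in\mathbb R^n$ such that*
$$P\{\Pi_a(w)\ge(1-5\epsilon)\beta A\}\ge e^{-(1-\epsilon)b}$$
*whenever $A>0$ and $\max_ia_i\le D\beta A$.*

**Proof:** Let $n'$ be the point of $[\lceil\epsilon b\rceil,\lceil b/\epsilon\rceil]$ nearest to $n$, and put $t=2b/n'\in[\epsilon,2/\epsilon]$. Choose $\eta>0$ such that
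$$\psi((1-3\epsilon)t)+3\eta\le\psi((1-2\epsilon)t)$$
throughout this range of $t$. On any $n'$ sensors, Lemma 4.1 gives at least a fraction $(1-3\epsilon)\psi(t)$ of their total precision, with probability at least $c_\eta e^{-(1-2\epsilon)b}$.

If $n=n'$, this suffices. If $n<n'$, add dummy sensors and note that $\psi(t)\ge\psi(1/\epsilon)\ge1-\epsilon$. A successful draw gives the dummies zero weight, and draws that use them can be replaced by any convex vector.

If $n>n'$, first select $n'$ sensors uniformly at random. Their total precision $A'$ has mean $n'A/n$. Since $\beta\le2b/n$, the hypothesis gives $A'\le2bD\,EA'$. Therefore
$$P\{A'\ge(1-\epsilon)EA'\}\ge\frac{\epsilon}{2bD}.$$
Here $t\le2\epsilon$, so $\psi(t)n'/n\ge(1-\epsilon)2b/n\ge(1-\epsilon)\beta$. We thus obtain precision at least $(1-3\epsilon)(1-\epsilon)^2\beta A$ with probability at least $c_\eta\epsilon\, e^{-(1-2\epsilon)b}/(2bD)$. For large $b$, this exceeds $e^{-(1-\epsilon)b}$. $\square$

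**Theorem 4.1** *As $q/p\to\infty$, uniformly over $N$, $p$ and uncorrelated systems, there is a $(p,q)$-metafuser $f$ with at most five layers such that*
$$I(f)\le\frac{1+o(1)}{1-(p/q)^{2p/N}}\,I(f_{IV}).$$

**Proof:** Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer, and let $b=\ln(q/p)$ be large in terms of $\epsilon$.

*The network.* If $p\le\epsilon^{-3}$, put $g=p$ and $h=1$. Otherwise put $g=\epsilon^{-2}$ and $h=\lfloor p/(g+1/\epsilon)\rfloor$. In both cases $gh\ge(1-2\epsilon)p$. After adding dummies, divide the sensors into $h$ *groups*, each consisting of $g$ *blocks* of $n=\lceil N/(gh)\rceil$ sensors. Either $n\le(1+\epsilon)N/(gh)$ or $n\le1/\epsilon$. In both cases, for large $b$,
$$\beta:=\psi(2b/n)\ge(1-3\epsilon)\,\psi(2pb/N).\tag{8}$$

Put $K=g/\epsilon\le\epsilon^{-4}$. For each block, draw $m=\lceil e^{(1-\epsilon/2)b}\rceil$ independent vectors from Lemma 4.2 with $D=\epsilon^{-4}$. The layers are as follows, with the last two omitted when $h=1$.

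1. For each drawn $w$ and each $k=0,\dots,K$, a linear node computes $(k/K)\sum_iw_iY^{(i)}$, omitting dummies.
2. For each block, a projective node chooses among that block's sensors and first-layer nodes.
3. For each group, a linear node adds its $g$ projective nodes.
4. Each of $h/\epsilon$ projective nodes chooses a group output.
5. A linear node averages the fourth layer.

There are at most $p$ projective nodes, and at most $p[m(\epsilon^{-4}+1)+2]\le q$ linear nodes.

*Switching within a group.* Fix $x$ and a group $j$ with total precision $A_j>0$. The group can output its best sensor, by having one block copy that sensor and the other blocks output zero. It does so if some sensor has precision at least $\beta A_j$.

Otherwise, call a block *relevant* if its total precision is at least $\epsilon A_j/g$. The relevant blocks hold precision at least $(1-\epsilon)A_j$, and each satisfies the hypothesis of Lemma 4.2. Except with probability at most $g\exp(-e^{\epsilon b/2})$, each relevant block has a draw that succeeds in the sense of that lemma. In that case we weight these draws by the fractions $k/K$ from (2), and the other blocks output zero. The weights sum to one, and the group output has precision at least
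$$\frac{(1-5\epsilon)(1-\epsilon)}{1+\epsilon}\,\beta A_j\ge(1-7\epsilon)\beta A_j.$$

In the exceptional case the group outputs its best sensor, whose precision is at least $A_j/(gn)\ge\beta A_j/(2gb)$. Let $R_j$ be the precision of the group output. Averaging over the draws, we have for large $b$
$$E\frac1{R_j}\le\frac1{\beta A_j}\Big[\frac1{1-7\epsilon}+2g^2b\exp(-e^{\epsilon b/2})\Big]\le\frac1{(1-8\epsilon)\beta A_j}.$$

*Combining the groups.* We ignore groups that contain only dummies. Given $X=x$ and the draws, the group outputs are unbiased and uncorrelated, because they use disjoint sets of sensors. By (2) and the Cauchy–Schwarz inequality, the last two layers achieve
$$\mathcal E(x,f)\le\frac{1+\epsilon}{\sum_jR_j}\le(1+\epsilon)\sum_j\frac{(A_j/A)^2}{R_j}.$$
The mean of the right side over the draws is at most $(1+\epsilon)/[(1-8\epsilon)\beta A(x)]$.

All choices are from finite sets, so fixed tie-breaking rules make them measurable. By Fubini's theorem, some realization of the draws satisfies
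$$I(f)\le\frac{1+\epsilon}{(1-8\epsilon)\beta}\,I(f_{IV}).$$
The theorem follows from (8), since $\epsilon$ can be taken arbitrarily small. $\square$

When $p=1$, this network only chooses among sensors and convex linear fusers, so their lower envelope does at least as well. Rao's first metafuser, supplied with $q$ suitable linear fusers in place of one, thus attains the worst-case optimum $\rho(N,1,q)$ up to a factor $1+o(1)$ as $q\to\infty$.

The same arguments settle a covering problem for the simplex. See [12] for the analogous problem with relative entropy.

**Corollary 4.1** *Fix $r>0$. Let $M_N$ be the least size of a set of probability vectors in $\mathbb R^N$ such that every probability vector $a$ satisfies $\sum_i(w_i-a_i)^2/a_i\le r$ for some $w$ in the set. Then $N^{-1}\ln M_N\to\frac12\ln(1+1/r)$.*

**Proof:** The condition says that $\Pi_a(w)\ge1/(1+r)$. A cover therefore gives a $(1,M_N)$-metafuser with ratio at most $1+r$ on every uncorrelated system. Theorem 3.1 gives the lower bound, on letting $N\to\infty$ and then $\epsilon\to0$.

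For the upper bound, round each $a_i$ down to a multiple of $\eta/N$. There are at most $2^{N+N/\eta}$ rounded vectors, and each has total at least $1-\eta$. Put $\beta=1/[(1+r)(1-\eta)]$. For small $\eta$, Lemma 4.1 and a union bound show that $O_\eta(N)(1-\beta-3\eta)^{-N/2}$ draws serve all the rounded vectors with positive probability. Since $\Pi_a(w)$ is nondecreasing in $a$, these draws form a cover. Now let $\eta\to0$. $\square$

## 5 Conclusions

For unbiased, uncorrelated scalar sensors under quadratic cost, we determined the worst-case loss of networks of linear and projective fusers relative to inverse-variance weighting. The loss is found up to an absolute constant for every network size, and up to a factor $1+o(1)$ as $q/p\to\infty$. To this accuracy, nothing is gained from negative coefficients or from more than five layers.

Three questions remain. The exact constant is not known for bounded $q/p$. Our estimates do not give the rate at which $\rho-1$ vanishes when $p\ln(q/p)$ is much larger than $N$. Finally, for $p>1$ our construction coordinates the projective nodes, and we do not know whether the bound can be attained when each node must follow the lower envelope of its own inputs.
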